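\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\HK}{\mathcal H_{\mathcal K}}

\title{A short proof of the error bound for\\
Parametric Probabilistic Manifold Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the high-probability error bound of Guo and
Xiao for parametric probabilistic manifold decomposition (PPMD), a nonlinear
model reduction method. The central step compares two kernel ridge estimators,
one trained on empirical spectral coordinates and one on population
coordinates. The original proof does this by perturbing the resolvent of a
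covariance operator.

We instead subtract the two optimality conditions and apply the
Cauchy--Schwarz inequality. This proves the theorem for both variants of PPMD
with no additional hypothesis. It also removes from the bound the term of
order $E_{\rm b}/\lambda^2$, where $E_{\rm b}$ is the coordinate error and
$\lambda$ is the regularization parameter of the lifting. Accordingly, the
consistency condition $E_{\rm b}/\lambda^2\to0$ weakens to
$E_{\rm b}/\lambda\to0$, and to $E_{\rm b}/\sqrt\lambda\to0$ when the reference
liftings are bounded in norm.
\end{abstract}

\section{Introduction}

Design, control, and uncertainty studies of incompressible flow need solution
trajectories at many parameter values, and a full simulation at each value is
often too expensive. Projection based reduced order models lower the cost by
working in a linear space computed from snapshots \cite{BGW}. If no small
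linear space fits the snapshots, graph distances and diffusion maps can supply
nonlinear coordinates \cite{CL,TSL}.

Parametric probabilistic manifold decomposition (PPMD), introduced by Guo and
Xiao \cite{GXmethod}, uses both ideas. It projects each trajectory onto a
low-rank basis and describes the residual by spectral coordinates of a graph.
The coordinates are regressed on the parameter, and a lifting learned by
kernel ridge regression (KRR) turns them back into a residual. In \cite{GX},
the same authors bound the trajectory error of the whole procedure with high
probability, under assumptions on its components, and deduce consistency. Their
main result, \cite[Theorem~3.6]{GX}, is the subject of this work. We know of
no other proof of it.

The difficulty lies in the lifting. The assumptions control an ideal estimator
trained on population coordinates, whereas the algorithm trains on empirical
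ones. In \cite[Theorem~3.2]{GX}, each estimator is written as the inverse of a
regularized covariance operator on a tensor product space, applied to a moment
vector. Three estimates for these operators and vectors are then combined
through the resolvent identity. The two inverses in that identity produce a
factor $\lambda^{-2}$.

We do not solve for either estimator. We test both optimality conditions with
the difference of the estimators and subtract. The only perturbation left to
estimate is the change in point evaluations, and the Cauchy--Schwarz inequality
finishes the comparison. Covariance operators, moment vectors, inverses, and
the bound on the kernel all drop out of this step, together with the factor
$\lambda^{-2}$. The remaining steps are two elementary splittings and a union
bound. They follow \cite{GX} and are written out in full, so that we use the
setting and hypotheses of that paper but none of its results.

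The device we use is classical. It underlies Strang's first lemma for finite
elements \cite{Ciarlet} and is close to the stability argument of Bousquet and
Elisseeff \cite{BE}. The two terms it produces are familiar from Wedin's
perturbation theory for least squares \cite{Wedin} and from its counterparts for
Tikhonov regularization \cite{CLTW,Hansen}. KRR with estimated inputs has also
been analyzed, under different hypotheses, in distribution regression
\cite{SSPG,WLD} and in latent factor models \cite{BHW}. We claim no novelty for
the technique. Our contribution is the shorter proof and sharper bound that it
gives for PPMD.

Section~\ref{sec:method} recalls the method. Section~\ref{sec:analysis} lists
the hypotheses and proves the error bound and consistency.
Section~\ref{sec:example} examines the dependence on $\lambda$, and
Section~\ref{sec:conclusions} concludes.

\section{Parametric probabilistic manifold decomposition}
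\label{sec:method}

We follow \cite[Section~2]{GX}, with some subscripts suppressed.

\subsection{Trajectory spaces and weighted low-rank representation}

Let $\mathcal D\subset\R^p$ be a compact parameter set with probability measure
$\rho$, and let $\mathcal S:\mathcal D\to\mathcal X_T$ be the solution map.
Here $\mathcal X_T$ is the Hilbert space of divergence-free velocity
trajectories with squared norm
$\int_0^T(\|v\|_{L^2}^2+\chi\|\nabla v\|_{L^2}^2)\,dt$, where $\chi\ge0$ and the
gradient term is absent if $\chi=0$. A solver with mesh size $h$ and largest
time step $\tau$ returns a stacked coefficient vector $\mathbf u(\mu)\in\R^N$.
The injective linear map $\mathcal E:\R^N\to\mathcal X_T$ sends such a vector to
its trajectory, which is piecewise constant in time. It is an isometry for
\[
\langle a,b\rangle_{h,\tau}
:=\langle\mathcal Ea,\mathcal Eb\rangle_{\mathcal X_T}=a^\top Wb .
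\]

The normalized trajectory is $\bar{\mathbf u}(\mu):=B(\mathbf u(\mu)-\mathbf m)$,
where $B$ is invertible and
$\|B^{-1}a\|_{h,\tau}\le L_{\mathcal N^{-1}}\|a\|_{h,\tau}$ for all $a$. Given
training parameters $\mu_1,\dots,\mu_{n_s}$, let $\Psi_r$ consist of the $r$
leading weighted singular vectors of the snapshots $\bar{\mathbf u}(\mu_i)$, so
that $\Psi_r^\top W\Psi_r=I_r$. Put
\begin{equation}\label{eq:split}
z_\star(\mu):=\Psi_r^\top W\bar{\mathbf u}(\mu),\qquad
\mathbf r_\star(\mu):=\bar{\mathbf u}(\mu)-\Psi_rz_\star(\mu),
\end{equation}
and write $z_i:=z_\star(\mu_i)$, $\mathbf r_i:=\mathbf r_\star(\mu_i)$, and
$R_m:=\max_i\|\mathbf r_i\|_{h,\tau}$.

\subsection{Residual spectral coordinates}

Let $d_G$ be the path distance in a connected nearest-neighbor graph on the
$\mathbf r_i$, with edges measured in $\|\cdot\|_{h,\tau}$. Normalizing the rows
of $(\exp[-d_G(\mathbf r_i,\mathbf r_j)^2/\varepsilon^2])_{ij}$ gives a
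reversible Markov matrix. Its eigenvalues
$1=\vartheta_0>\vartheta_1\ge\cdots$ lie in $[-1,1]$, and its eigenvectors
$\psi_j$ are taken orthonormal for the stationary distribution. For an integer
$t\ge1$, the residual coordinates are
\[
\phi_i:=\bigl(\vartheta_j^{\,t}\psi_j(i)\bigr)_{j=1}^q\in\R^q .
\]

\subsection{Parametric coordinate maps}

Maps $\widehat z:\mathcal D\to\R^r$ and $\widehat\phi_{\rm p}:\mathcal D\to\R^q$
are fitted to the labels $y_i^z:=z_i$ and $y_i^\phi:=\phi_i$. Throughout, $\ell$
stands for either $z$ or $\phi$. The \emph{direct variant} uses vector-valued
KRR with regularization parameter $\lambda_{\mu,\ell}$.

The \emph{spline variant} applies to ordered parameters in $\mathcal D=[a,b]$. A
one-step map fitted to the pairs $(y_i^\ell,y_{i+1}^\ell)$ is iterated to produce
further labels $y_i^\ell$ at knots $\mu_i$, $n_s<i\le N_p$. The fitted map is
then the minimizer over $s\in H^2(a,b)$ of
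\begin{equation}\label{eq:spline}
\frac1{N_{\rm e}^\ell}\sum_{i=1}^{N_p}\omega_i^\ell\|y_i^\ell-s(\mu_i)\|_2^2
+\alpha_\ell\int_a^b\|s''\|_2^2\,d\mu,
\qquad N_{\rm e}^\ell:=\sum_{i=1}^{N_p}\omega_i^\ell ,
\end{equation}
with $\omega_i^\ell=1$ for $i\le n_s$ and $\omega_i^\ell=\gamma_\ell\in(0,1]$
otherwise.

\subsection{Residual lifting and reconstruction}

Let $k$ be a scalar kernel on $\R^q$ with reproducing kernel Hilbert space
$\mathcal H_k$, and let $\HK$ be the associated space of maps from $\R^q$ to
$(\R^N,\langle\cdot,\cdot\rangle_{h,\tau})$ \cite{MP}. That is, the maps
$k(\cdot,\xi)v$ span a dense subspace of $\HK$, and
\begin{equation}\label{eq:reproducing}
\langle F,k(\cdot,\xi)v\rangle_{\HK}=\langle F(\xi),v\rangle_{h,\tau},
\qquad
\|fv\|_{\HK}=\|f\|_{\mathcal H_k}\|v\|_{h,\tau}.
\end{equation}
For $\lambda>0$, the lifting and the reduced order model are
\begin{align}
\widehat\K_{\rm p}&:=\arg\min_{F\in\HK}
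\Bigl\{\frac1{n_s}\sum_{i=1}^{n_s}\|\mathbf r_i-F(\phi_i)\|_{h,\tau}^2
+\lambda\|F\|_{\HK}^2\Bigr\},\label{eq:krr}\\
\widehat{\mathcal S}(\mu)&:=\mathcal E\Bigl(\mathbf m+B^{-1}
\bigl[\Psi_r\widehat z(\mu)
+\widehat\K_{\rm p}(\widehat\phi_{\rm p}(\mu))\bigr]\Bigr).\label{eq:model}
\end{align}

\section{Error analysis of PPMD}
\label{sec:analysis}

Every condition in Assumptions~\ref{ass:disc}--\ref{ass:lift} is a hypothesis of
the analysis in \cite{GX}; hypotheses of that paper that we do not need are
omitted. Probabilities refer to the training data. As in \cite{GX}, they may be
read conditionally on a learned normalization, and no independence is assumed.

\subsection{Discretization error and spectral approximation}

\begin{assumption}[Discretization]\label{ass:disc}
For all $\mu\in\mathcal D$,
\[
\|\mathcal S(\mu)-\mathcal E\mathbf u(\mu)\|_{\mathcal X_T}
\le E_{\rm d}:=C_{\rm disc}^*(h^{s_h}+\tau^{s_\tau}).
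\]
\end{assumption}

The residuals $\mathbf r_\star(\mu)$ are taken to lie in a tubular neighborhood
of a compact manifold $\mathcal M$, with nearest-point projection $\Pi$. Put
$x_i:=\Pi\mathbf r_i$. The kernel
$\exp[-\operatorname{dist}_{\mathcal M}(x,y)^2/\varepsilon^2]$ and the sampling
density on $\mathcal M$ define a population Markov operator. Let
$(\vartheta_j^\star,\psi_j^\star)$, $1\le j\le q$, be its selected normalized
eigenpairs, with $M_\psi:=\max_j\sup_{\mathcal M}|\psi_j^\star|<\infty$. Since
the operator takes averages, $|\vartheta_j^\star|\le1$. The ideal coordinates are
\[
\phi_\star(\mu):=
\bigl((\vartheta_j^\star)^t\psi_j^\star(\Pi\mathbf r_\star(\mu))\bigr)_{j=1}^q,
\qquad \phi_i^\star:=\phi_\star(\mu_i).
\]

\begin{assumption}[Spectral approximation]\label{ass:spec}
For $\delta_{\rm op},\delta_{\rm sp}\in(0,1)$ there are data-dependent signs
$s_j\in\{-1,1\}$ such that the inequalities
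\begin{equation}\label{eq:spec}
\max_j|\vartheta_j-\vartheta_j^\star|\le\mathfrak E_\vartheta(\delta_{\rm op}),
\qquad
\max_{i,j}|s_j\psi_j(i)-\psi_j^\star(x_i)|
\le\mathfrak E_{\psi,\infty}(\delta_{\rm sp})
\end{equation}
fail with probability at most $\delta_{\rm op}$ and $\delta_{\rm sp}$,
respectively.
\end{assumption}

These are inequalities (3.13) and (3.14) in Assumptions~1 and~2 of \cite{GX}.
With $J:=\operatorname{diag}(s_1,\dots,s_q)$, define the aligned maps
$\widehat\phi:=J\widehat\phi_{\rm p}$ and
$\widehat\K:=\widehat\K_{\rm p}\circ J$. Set $E_{{\rm obs},z}:=0$ and
\[
E_{{\rm obs},\phi}:=
\Bigl[\frac1{n_s}\sum_{i=1}^{n_s}\|J\phi_i-\phi_i^\star\|_2^2\Bigr]^{1/2},
\qquad
E_{\rm b}:=\sqrt q\,\bigl[\mathfrak E_{\psi,\infty}(\delta_{\rm sp})
+tM_\psi\mathfrak E_\vartheta(\delta_{\rm op})\bigr].
\]

\subsection{Latent errors of the parameter maps}

\begin{assumption}[Parameter maps]\label{ass:param}
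The following holds for $\ell=z$ and for $\ell=\phi$.

\emph{Direct variant.} For $\delta_\ell\in(0,1)$, with probability at least
$1-\delta_\ell$,
\begin{equation}\label{eq:direct}
\|\widehat\ell-\ell_\star\|_{L^2_\rho}\le E_{\mu,\ell}:=
C_\ell\Biggl[B_\ell\lambda_{\mu,\ell}^{\beta_\ell}
+\sigma_\ell\sqrt{\frac{\mathcal N_{\mu,\ell}(\lambda_{\mu,\ell})
+\log(2/\delta_\ell)}{n_s\lambda_{\mu,\ell}}}
+\frac{E_{{\rm obs},\ell}}{\sqrt{\lambda_{\mu,\ell}}}\Biggr].
\end{equation}

\emph{Spline variant.} The measure $\rho$ has a density bounded by $c_\rho$.
For every training set, the minimizer $s_\ell^\circ$ of \eqref{eq:spline} with
the exact labels $\ell_\star(\mu_i)$ satisfies
\begin{equation}\label{eq:splinehyp}
\begin{aligned}
\|\widehat\ell-s_\ell^\circ\|_{L^2(a,b)}
&\le C_{{\rm t},\ell}E^{\rm s}_{{\rm d},\ell},\\
\|s_\ell^\circ-\ell_\star\|_{L^2(a,b)}
&\le E_{{\rm a},\ell}:=C_{{\rm a},\ell}
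\bigl[h_\mu^{m_\ell}\|\ell_\star\|_{H^{m_\ell}}
+\alpha_\ell^{1/2}\|\ell_\star\|_{H^2}\bigr].
\end{aligned}
\end{equation}
In this variant we put
$E_{\mu,\ell}:=c_\rho^{1/2}
(E_{{\rm a},\ell}+C_{{\rm t},\ell}E^{\rm s}_{{\rm d},\ell})$
and $\delta_\ell:=0$.
\end{assumption}

Inequality \eqref{eq:direct} is Assumption~4 of \cite{GX}, in which $B_\ell$ and
$\beta_\ell$ are the radius and exponent of a source condition, $\sigma_\ell$ is
a noise scale, and $\mathcal N_{\mu,\ell}$ is the effective dimension \cite{CD}.
The inequalities \eqref{eq:splinehyp} are the stability and approximation
hypotheses of \cite[Section~3.5]{GX}. There $h_\mu$ is the largest knot spacing
and
\[
(E^{\rm s}_{{\rm d},\ell})^2:=\frac1{N_{\rm e}^\ell}\sum_{i=1}^{N_p}
\omega_i^\ell\|Q_\ell y_i^\ell-\ell_\star(\mu_i)\|_2^2,
\qquad Q_z:=I_r,\quad Q_\phi:=J,
\]
so $E^{\rm s}_{{\rm d},\ell}$ includes the continuation error.

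\subsection{Residual lifting error}

Let $\K^\circ$ be the minimizer in \eqref{eq:krr} when each $\phi_i$ is replaced
by $\phi_i^\star$, and let $R_\circ\ge0$ be the square root of the minimum
value. For a reference lifting $\K_\star\in\HK$, define the modeling defects
\[
E_{\rm m}(\mu):=\|\mathbf r_\star(\mu)-\K_\star(\phi_\star(\mu))\|_{h,\tau},
\quad E_{{\rm m},\rho}:=\|E_{\rm m}\|_{L^2_\rho},\quad
E_{\rm l}:=\Bigl[\frac1{n_s}\sum_{i=1}^{n_s}E_{\rm m}(\mu_i)^2\Bigr]^{1/2}.
\]
The competitors $F=0$ and $F=\K_\star$ show that
\begin{equation}\label{eq:R}
R_\circ\le R_m,\qquad R_\circ\le E_{\rm l}+\sqrt\lambda\,\|\K_\star\|_{\HK}.
\end{equation}

\begin{assumption}[Lifting]\label{ass:lift}
The kernel satisfies $k(J\xi,J\xi')=k(\xi,\xi')$. There is a set
$\mathcal Z\subset\R^q$ containing all $J\phi_i$, $\widehat\phi(\mu)$, and
$\phi_\star(\mu)$ such that, for $\xi,\xi'\in\mathcal Z$, we have
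$k(\xi,\xi)\le\kappa^2$ and
\[
\|k(\cdot,\xi)-k(\cdot,\xi')\|_{\mathcal H_k}\le L_{\rm f}\|\xi-\xi'\|_2,
\qquad
\|\K_\star(\xi)-\K_\star(\xi')\|_{h,\tau}\le L_\K\|\xi-\xi'\|_2 .
\]
For every training set, the ideal estimator satisfies
\begin{equation}\label{eq:ideal}
\|\K^\circ-\K_\star\|_{\HK}\le E_\K^\circ:=
C_\K\Bigl[B_\K\lambda^{\beta_\K}+\frac{E_{\rm l}}{\sqrt\lambda}\Bigr].
\end{equation}
\end{assumption}

Inequality \eqref{eq:ideal} is Assumption~3 of \cite{GX}, with source radius
$B_\K$ and exponent $\beta_\K\in(0,1]$. Taking the supremum over unit vectors $v$
in \eqref{eq:reproducing} gives, for $F\in\HK$ and $\xi,\xi'\in\mathcal Z$,
\begin{equation}\label{eq:eval}
\|F(\xi)\|_{h,\tau}\le\kappa\|F\|_{\HK},\qquad
\|F(\xi)-F(\xi')\|_{h,\tau}\le L_{\rm f}\|\xi-\xi'\|_2\|F\|_{\HK}.
\end{equation}

\begin{lemma}[Change of inputs]\label{lem:inputs}
Under Assumption~\ref{ass:lift},
\[
\|\widehat\K-\K^\circ\|_{\HK}
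\le\frac{R_\circ L_{\rm f}E_{{\rm obs},\phi}}{\lambda}.
\]
\end{lemma}

\begin{proof}
Give $(\R^N)^{n_s}$ the inner product
$n_s^{-1}\sum_i\langle a_i,b_i\rangle_{h,\tau}$, and drop the subscripts on norms
and inner products. Write $\mathbf r:=(\mathbf r_i)_i$ and
\[
AF:=(F(J\phi_i))_i,\qquad A^\circ F:=(F(\phi_i^\star))_i,\qquad
\Delta:=A-A^\circ .
\]
By \eqref{eq:eval}, $\|\Delta F\|\le\eta\|F\|$ with
$\eta:=L_{\rm f}E_{{\rm obs},\phi}$. The involution $F\mapsto F\circ J$ sends
$k(\cdot,\xi)v$ to $k(\cdot,J\xi)v$ and preserves inner products of such maps, so
it is an isometry of $\HK$. Hence $\widehat\K$ minimizes
$\|\mathbf r-AF\|^2+\lambda\|F\|^2$.

Put $D:=\widehat\K-\K^\circ$ and $e:=\mathbf r-A^\circ\K^\circ$. At each of the
two minimizers, the derivative of its functional in the direction $D$ vanishes:
\[
\lambda\langle\widehat\K,D\rangle=\langle\mathbf r-A\widehat\K,AD\rangle,
\qquad
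\lambda\langle\K^\circ,D\rangle=\langle e,A^\circ D\rangle .
\]
Subtract, and use $\mathbf r-A\widehat\K=e-\Delta\K^\circ-AD$. This gives
\begin{align*}
\lambda\|D\|^2+\|AD\|^2
&=\langle e,\Delta D\rangle-\langle\Delta\K^\circ,AD\rangle\\
&\le\eta\bigl(\|e\|\,\|D\|+\|\K^\circ\|\,\|AD\|\bigr)
\le\frac{\eta R_\circ}{\sqrt\lambda}\bigl(\lambda\|D\|^2+\|AD\|^2\bigr)^{1/2},
\end{align*}
where the last step is the Cauchy--Schwarz inequality in $\R^2$, since
$R_\circ^2=\|e\|^2+\lambda\|\K^\circ\|^2$. Therefore
$\sqrt\lambda\,\|D\|\le\eta R_\circ/\sqrt\lambda$.
\end{proof}

\subsection{Deterministic and high probability PPMD bounds}

\begin{theorem}[PPMD error]\label{thm:main}
Let Assumptions~\ref{ass:disc}--\ref{ass:lift} hold, for either variant. At
every $\mu\in\mathcal D$,
\begin{equation}\label{eq:pointwise}
\|\mathcal S-\widehat{\mathcal S}\|_{\mathcal X_T}\le E_{\rm d}
+L_{\mathcal N^{-1}}\bigl[E_{\rm m}+\kappa\|\widehat\K-\K_\star\|_{\HK}
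+\|\widehat z-z_\star\|_2+L_\K\|\widehat\phi-\phi_\star\|_2\bigr].
\end{equation}
Let $\delta:=\delta_{\rm op}+\delta_{\rm sp}+\delta_z+\delta_\phi$, where
$\delta_z=\delta_\phi=0$ for the spline variant. With probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
\|\mathcal S-\widehat{\mathcal S}\|_{L^2_\rho(\mathcal D;\mathcal X_T)}
\le E_{\rm d}+L_{\mathcal N^{-1}}
\bigl[E_{{\rm m},\rho}+\kappa E_\K+E_{\mu,z}+L_\K E_{\mu,\phi}\bigr],
\end{equation}
where
\begin{equation}\label{eq:EK}
E_\K:=E_\K^\circ+R_\circ L_{\rm f}\frac{E_{\rm b}}{\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
Since $J^2=I_q$, we have
$\widehat\K_{\rm p}(\widehat\phi_{\rm p})=\widehat\K(\widehat\phi)$. Thus
\eqref{eq:split} and \eqref{eq:model} give
$\mathcal E\mathbf u-\widehat{\mathcal S}=\mathcal EB^{-1}w$, with
\[
w=[\mathbf r_\star-\K_\star(\phi_\star)]
+(\K_\star-\widehat\K)(\widehat\phi)
+\Psi_r(z_\star-\widehat z)
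+[\K_\star(\phi_\star)-\K_\star(\widehat\phi)].
\]
These four terms are bounded in norm by the four terms in the bracket of
\eqref{eq:pointwise}. The reasons are, in order, the definition of $E_{\rm m}$,
\eqref{eq:eval}, $\Psi_r^\top W\Psi_r=I_r$, and the Lipschitz bound on
$\K_\star$. As $\mathcal E$ is an isometry, Assumption~\ref{ass:disc} yields
\eqref{eq:pointwise}.

By the union bound, with probability at least $1-\delta$ we have both
\eqref{eq:spec} and $\|\widehat\ell-\ell_\star\|_{L^2_\rho}\le E_{\mu,\ell}$ for
$\ell=z,\phi$. For the spline variant, the latter follows by adding the two
inequalities \eqref{eq:splinehyp} and using the density bound. Since
$x\mapsto x^t$ is $t$-Lipschitz and bounded by $1$ on $[-1,1]$, on this event
\[
\bigl|\vartheta_j^{\,t}s_j\psi_j(i)-(\vartheta_j^\star)^t\psi_j^\star(x_i)\bigr|
\le|s_j\psi_j(i)-\psi_j^\star(x_i)|+tM_\psi|\vartheta_j-\vartheta_j^\star|
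\le E_{\rm b}/\sqrt q .
\]
Hence $E_{{\rm obs},\phi}\le E_{\rm b}$, and Lemma~\ref{lem:inputs} together
with \eqref{eq:ideal} gives $\|\widehat\K-\K_\star\|_{\HK}\le E_\K$. Taking
$L^2_\rho$ norms in \eqref{eq:pointwise} proves \eqref{eq:main}.
\end{proof}

Theorem~3.6 of \cite{GX} asserts \eqref{eq:main} for the same two variants and
with the same probabilities, but with $E_\K$ replaced by
\begin{equation}\label{eq:old}
E_\K^\circ+R_mL_{\rm f}
\Bigl[\frac{E_{\rm b}}{\lambda}+\frac{2\kappa^2E_{\rm b}}{\lambda^2}\Bigr].
\end{equation}
Because $R_\circ\le R_m$, this quantity is at least \eqref{eq:EK} for every
$\lambda>0$, so that theorem follows in full. The deterministic bounds of
\cite[Theorem~3.5]{GX} follow from \eqref{eq:pointwise} and its $L^2_\rho$ norm.

\subsection{Consistency}

\begin{theorem}[Consistency]\label{thm:consistency}
Consider a sequence of models satisfying
Assumptions~\ref{ass:disc}--\ref{ass:lift}, along which $L_{\mathcal N^{-1}}$,
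$\kappa$, $L_\K$, $L_{\rm f}$, and $C_\K$ are bounded. Suppose that, for each
fixed choice of confidence levels, the quantities
\[
E_{\rm d},\quad E_{{\rm m},\rho},\quad B_\K\lambda^{\beta_\K},\quad
E_{\rm l}/\sqrt\lambda,\quad E_{\mu,z},\quad E_{\mu,\phi}
\]
tend to zero, and that one of the following holds:
\begin{enumerate}
\item[(i)] $R_m$ is bounded and $E_{\rm b}/\lambda\to0$;
\item[(ii)] $\|\K_\star\|_{\HK}$ is bounded and $E_{\rm b}/\sqrt\lambda\to0$.
\end{enumerate}
Here limits of random quantities are taken in probability. Then
$\|\mathcal S-\widehat{\mathcal S}\|_{L^2_\rho(\mathcal D;\mathcal X_T)}\to0$ in
probability.
\end{theorem}

\begin{proof}
Fix the confidence levels. By \eqref{eq:R},
\begin{equation}\label{eq:two}
R_\circ\frac{E_{\rm b}}\lambda\le\min\Bigl\{R_m\frac{E_{\rm b}}\lambda,\;
\Bigl(\frac{E_{\rm l}}{\sqrt\lambda}+\|\K_\star\|_{\HK}\Bigr)
\frac{E_{\rm b}}{\sqrt\lambda}\Bigr\},
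\end{equation}
so in either case the right side of \eqref{eq:main} tends to zero in
probability. For every $\epsilon>0$, the probability that the left side exceeds
$\epsilon$ therefore has limit superior at most $\delta$, and $\delta$ can be
chosen arbitrarily small.
\end{proof}

This contains \cite[Theorem~3.7]{GX}. That theorem assumes bounded constants and
the convergence to zero of each summand of $E_{\mu,\ell}$, as well as of the first
four quantities listed above. It also assumes that $R_m$ is bounded,
$\lambda\le1$ eventually, and $E_{\rm b}/\lambda^2\to0$, which together imply (i).

\section{Dependence on the regularization parameter}
\label{sec:example}

As a statement about KRR with two sets of inputs, Lemma~\ref{lem:inputs} has the
best possible constant for every $\lambda$. To see this, take one sample with
scalar target $R>0$, ideal input $0$, and perturbed input $\epsilon>0$. Let
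$k(\xi,\xi')=\xi\xi'$ on $\R$, so that $L_{\rm f}=1$. Then $\K^\circ=0$,
$R_\circ=R$, and $\|\widehat\K\|_{\HK}=R\epsilon/(\epsilon^2+\lambda)$. The ratio
of this norm to the bound $R\epsilon/\lambda$ tends to $1$ as $\epsilon\to0$. We
make no such claim for the full estimate \eqref{eq:main}.

To compare rates, fix $\beta=\beta_\K$ and let $E_{\rm b}\to0$ with
$E_{\rm l}=O(E_{\rm b})$. Suppose that $\|\K_\star\|_{\HK}$ and the constants
stay bounded, and that \eqref{eq:ideal} holds for the values of $\lambda$
considered. By \eqref{eq:EK} and \eqref{eq:two}, the choice
$\lambda=E_{\rm b}^{2/(2\beta+1)}$ gives
\[
E_\K=O\bigl(E_{\rm b}^{2\beta/(2\beta+1)}\bigr).
\]
Balancing $\lambda^\beta$ against $E_{\rm b}/\lambda^2$ in \eqref{eq:old} gives
$O(E_{\rm b}^{\beta/(\beta+2)})$. For $\beta=1$, the exponent thus improves from
$1/3$ to $2/3$.

\section{Conclusions}
\label{sec:conclusions}

The error bound of Guo and Xiao follows from one identity for the difference of
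two ridge estimators, together with elementary inequalities and a union bound.
The argument covers both constructions of the parameter maps, removes the term
of order $\lambda^{-2}$, and gives consistency under a weaker requirement on the
spectral coordinates. Like the original theorem, the result is conditional on
the discretization, spectral, and regression hypotheses. Verifying them for a
particular flow is a separate problem.

\end{document}
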